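# Two-Level Quantized Algorithm and Optimal Transmission Count for Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yi and Hong showed that five quantization levels per coordinate suffice for exact distributed optimization over switching graphs. We study the same problem: $n\ge2$ agents with a common clock and convex costs on $\mathbb R^m$ with bounded subgradients communicate over uniformly jointly connected undirected graphs. We give a deterministic algorithm in which a link carries either silence or a pulse, and all agents converge to one minimizer. We then count the non-silent symbols, without charging for local computation. For fixed $m$ and $n$ and a known bound on a minimizer, the best worst-case error of a deterministic algorithm with $b$ transmissions in $k$ steps is $\exp(-\Theta(b\ln\ln(k/b)))$ as $b$ and $k/b$ grow, for any fixed number of levels. If every link recurs within a known period and the base graph has a known Hamiltonian path, the constant in the exponent is exactly $2/(m(n-1))$. In particular, the error $k^{-1/2}$ costs $\Theta(\ln k/\ln\ln k)$ transmissions in total.

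**Index Terms**—Data rate, distributed optimization, lower bounds, quantization, switching topology.

## I. INTRODUCTION

Many estimation and control tasks require a network to minimize a sum of convex costs, each known to one agent. The distributed subgradient method [1] does this by exchanging real vectors. When the vectors are rounded to a fixed grid, its error bound stops at a level set by the grid [2].

Yi and Hong [3] removed this error with a zooming encoder-decoder scheme. Their Theorem 4.4 gives convergence to a minimizer with five levels per coordinate on switching graphs whose links recur within a bounded time. They asked for the minimal data rate and noted a tradeoff between rate and speed. They also observed that on a fixed graph the zero symbol need not be sent. Later work obtained one-bit event-triggered schemes [4], the unquantized subgradient rate [5], linear convergence for smooth strongly convex costs [6], and one bit per component for online problems [7]. Linearly convergent methods reach accuracy $\varepsilon$ with $O(\ln(1/\varepsilon))$ messages. Tsitsiklis and Luo [8] showed that $\Omega(\ln(1/\varepsilon))$ bits are necessary when every symbol is charged.

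When silence is free, the time of a transmission carries information, and the bound of [8] does not apply to the number of transmissions. This effect is known in function computation [9], [10] and in control [11]. To our knowledge, its value for convex optimization has not been determined. The contributions of this paper are as follows.

- We obtain the exact convergence of [3, Theorem 4.4] with two symbols for the whole message, in place of $5^m$. Only uniform joint connectivity is required of the graphs, and individual links need not recur.
- For any $\theta>0$, the algorithm has error $o(k^{-\theta})$ with $O(\ln k/\ln\ln k)$ transmissions up to time $k$. The scheme of [3] may transmit at every step.
- We prove a matching worst-case lower bound for all deterministic algorithms and determine the tradeoff between time, transmissions and accuracy. If links recur as in [3] and the base graph is known, the leading constants of the two bounds differ by a factor less than two. They coincide if that graph has a Hamiltonian path.

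These results are asymptotic for fixed $m$ and $n$. The algorithm quantizes local models of the costs, and needs more local computation than a subgradient step.

The closest earlier results we know are the tradeoffs between passes or rounds and bits for low-dimensional linear programming [12], [13]. For two agents and $m=1$, they already suggest the order $\ln k/\ln\ln k$. Our lower bound uses the idea of round elimination [13], [14]. Our algorithm uses the theorems of Bronshtein [15] and John [16], modular reduction as in [17], and the cut tests of [18] for counting anonymous agents.

Section II formulates the problem and Section III gives the algorithm. Section IV contains the main results, Section V an example, and Section VI the conclusion.

*Notations:* $\|\cdot\|$ is the Euclidean norm. $B$ and $B'$ are the closed unit balls of $\mathbb R^m$ and $\mathbb R^{m+1}$. The density of a subset $S$ of a finite set $\Omega$ is $|S|/|\Omega|$.

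## II. PROBLEM FORMULATION

A group of $n\ge2$ agents is to solve
$$\min_{x\in\mathbb R^m} f(x),\qquad f=\sum_{i=1}^n f_i, \tag{1}$$
where the convex function $f_i:\mathbb R^m\to\mathbb R$ is known only to agent $i$.

*Assumption 1:* The set $X^*$ of minimizers is nonempty. The optimal value is denoted by $f^*$.

*Assumption 2:* Every subgradient $g$ of every $f_i$ satisfies $\|g\|_\infty\le C_g$, where $C_g>0$.

Let $x_i(k)$ be the estimate of agent $i$ after $k$ steps. We consider two problems.

*Problem 1:* With the smallest alphabet, ensure that
$$\lim_{k\to\infty}x_i(k)=x^*\quad\text{for all } i\text{ and one }x^*\in X^*. \tag{2}$$

*Problem 2:* Find the best accuracy that $b$ transmissions in $k$ steps can guarantee.

### A. Communication Network

At step $k$ the active links form an undirected graph $\mathcal G(k)$. The base graph $\mathcal G^*$ is the union of all $\mathcal G(k)$. The next two conditions correspond to Assumptions 4 and 6 of [3].

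*Assumption 3:* For some integer $T$, the union of the graphs over each window $\{lT+1,\dots,(l+1)T\}$ is connected.

*Assumption 4:* Every link of $\mathcal G^*$ is active at least once in any $T_0$ consecutive steps.

As in [3], the agents share the clock $k$, can tell their own links apart, and see which of them are active. They know $m$, $n$ and $C_g$. We treat two settings.

- **Setting J.** Assumption 3 holds and $T$ is known. The agents have no identifiers.
- **Setting W.** Assumptions 3 and 4 hold and $T_0$ is known. The agents know their positions and links on a walk in $\mathcal G^*$ that visits all of them. The walk has $\kappa$ edges.

Traversing a spanning tree gives such a walk with $\kappa\le2n-3$. A Hamiltonian path gives $\kappa=n-1$.

### B. Channel and Encoder-Decoder Scheme

At each step, an agent puts a symbol from $\{0,\dots,q-1\}$ on each active link. Its symbols and estimates are deterministic functions of its cost and its observations so far. The symbol $0$ is silence. A *transmission* is a nonzero symbol sent on one link in one direction. For $q=2$ we call it a *pulse*.

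Let $\mathcal P$ be the class of problems that satisfy Assumption 2 and have a minimizer in $B$. For a given graph sequence, define
$$\varepsilon_q(k,b)=\inf\ \sup_{\mathcal P}\ \max_i\,\big(f(x_i(k))-f^*\big). \tag{3}$$
The infimum is over all algorithms that make at most $b$ transmissions in the whole network during the first $k$ steps, on every problem in $\mathcal P$. These algorithms may use identifiers and know the graph sequence.

Our encoder divides time into slots and sends the number $w$ as a pulse in slot $w$. This provides the following service.

*Lemma 2.1:* In either setting there are integers $\kappa,\tau$ with the following property. Let $W_1\le W_2\le\cdots$ be integers. In stage $r$, let each agent contribute a word from a known set of at most $W_r^{1/(2n)}-1$ words. The word may depend on the multisets of words contributed in earlier stages. Then there is a protocol with $q=2$ in which stage $r$ lasts $\tau W_r$ steps and uses at most $\kappa$ pulses, and all agents know the multiset of stage $r$ by the end of stage $r+1$.

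In Setting W, $\kappa$ is the length of the walk and $\tau=\kappa T_0$. In Setting J, $\kappa$ and $\tau$ depend only on $n$ and $T$.

*Proof:* In Setting W, a token follows the walk forward in odd stages and backward in even stages. In stage $r$ it carries the complete list of stage $r-1$ and the partial list of stage $r$. When first visited, an agent reads the former and adds its word to the latter. The last agent of the walk then has the complete list and starts the next stage.

The token has $2n$ entries, possibly blank, so it takes at most $W_r$ values. Each move is given $W_r$ slots of $T_0$ steps. The sender pulses at the first activation of the link in the slot that encodes the token.

Setting J is treated in Appendix A. ∎

## III. QUANTIZED OPTIMIZATION ALGORITHM

The agents keep a common ellipsoid on which $f$ is nearly optimal. In each stage they describe their costs near this ellipsoid and then replace it.

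### A. Quantization of the Local Costs

Let $X=RB$ be a search ball, $f_X^*$ the minimum of $f$ on $X$, and $X_R^*$ the set where it is attained. Put
$$\rho=5m,\qquad A=3n+\rho+1.$$
A *frame* is a triple $(c,P,\Delta)$, with $c\in\mathbb R^m$, $P$ an invertible matrix and $\Delta>0$, such that
$$c+PB\subset X,\qquad f\le f_X^*+\Delta\ \text{ on }c+PB,\qquad X_R^*\subset c+\rho PB. \tag{4}$$
By Assumption 2, $(0,RI,2n\sqrt m\,C_gR)$ is a frame. We call it the initial frame.

Given a frame, agent $i$ takes $g_i\in\partial f_i(c)$ and forms
$$a_i=\frac{P^{\mathsf T}g_i}{\Delta},\qquad \varphi_i(u)=\frac{f_i(c+Pu)-f_i(c)}{\Delta}-\langle a_i,u\rangle\ge0 .$$
With $a=\sum_i a_i$, the normalized objective is
$$G(u)=\frac{f(c+Pu)-f(c)}{\Delta}=\langle a,u\rangle+\sum_i\varphi_i(u). \tag{5}$$
By (4), $G\le1$ on $B$. Hence $\|a\|\le1$, and $\varphi_i\le2$ on $B$. The convex body
$$K_i=\{(u,t):\ \|u\|\le\rho,\ \varphi_i(u)\le t\le\rho+1\}$$
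therefore satisfies $o+B'\subset K_i\subset3\rho B'$, where $o=(0,3)$.

Bronshtein's theorem [15] states that, for $0<\eta<1$, the nonempty compact convex subsets of a fixed ball in $\mathbb R^{m+1}$ have an $\eta$-net in the Hausdorff distance with at most $\exp(C\eta^{-m/2})$ members. Here $C$ depends only on $m$ and the ball.

For $0<\eta\le1/2$, fix an $(\eta/4)$-net of convex sets for $3\rho B'$, and put $N=\lceil n\sqrt m/\eta\rceil$. The *$\eta$-word* of agent $i$ consists of

1. a member of the net within distance $\eta/2$ of $K_i$, and
2. the vector $\lfloor Na_i\rfloor$ modulo $4N$, taken coordinatewise.

There are at most $\exp(C_0\eta^{-m/2})-1$ such words, for some $C_0=C_0(m,n)$. The individual vectors $a_i$ may be very large, but their residues suffice because their sum is bounded.

The next result shows that one exchange of words improves the accuracy by a factor of order $\eta$. Its proof is in Appendix B.

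*Theorem 3.1:* From $R$, a frame $(c,P,\Delta)$ and the multiset of the $n$ $\eta$-words, one can determine a new frame $(c',P',5A\eta\Delta)$ and a compact convex set $Z$ with $X_R^*\subset Z\subset X$ such that
$$f\big((1-\eta)z+\eta c\big)\le f_X^*+5A\eta\Delta\qquad\text{for all }z\in Z. \tag{6}$$

### B. Update Rule

Put
$$\eta_r=\Big(\frac{2nC_0}{\ln W_r}\Big)^{2/m},\qquad C_1=2nC_0(5A)^{m/2}.$$
The $\eta_r$-words then fit Lemma 2.1, and $5A\eta_r=(C_1/\ln W_r)^{2/m}$. Fix an integer $W_0=W_0(m,n)$ such that this factor is at most $1/2$ whenever $W_r\ge W_0$.

Every agent starts with $R=2$, the initial frame, and $v_0=y_0=0$. In stage $r$ it contributes its $\eta_r$-word for the current frame $(c,P,\Delta)$. On learning the multiset of that stage, it computes the set $Z_r$ of Theorem 3.1 and proceeds as follows.

- If $Z_r\cap(R/2)B=\emptyset$, it *restarts*: it doubles $R$, takes the initial frame for the new $R$, and sets $v_r=y_r=0$.
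- Otherwise, it lets $v_r$ be the Euclidean projection of $v_{r-1}$ onto $Z_r$, sets $y_r=(1-\eta_r)v_r+\eta_rc$, and adopts the new frame.

The estimate $x_i(k)$ is the last $y_r$ that agent $i$ has computed. All agents apply the same rules to the same multisets, so they compute the same sequence $y_r$.

*Remark 3.2:* A stage needs one subgradient and $O(\ln^2W_r)$ values of each $f_i$. Indeed, for $z\in K_i$ and $0<\lambda<1$, the ball of radius $\lambda$ about $(1-\lambda)z+\lambda o$ lies in $K_i$. Hence, for a grid whose mesh is a small multiple of $\eta_r$, the convex hull of the grid points in $K_i$ is within $\eta_r/4$ of $K_i$. Finding these points takes $O(\eta_r^{-m})$ evaluations. We do not claim that searching the net is efficient.

## IV. MAIN RESULTS

We first prove convergence and an error bound. We then show that the bound has the optimal form.

### A. Convergence Over Jointly Connected Topologies

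*Theorem 4.1:* Suppose Assumptions 1 and 2 hold, in Setting J or W, and let $W_0\le W_1\le W_2\le\cdots$ tend to infinity. Then the algorithm uses $q=2$, makes at most $\kappa$ transmissions per stage, and achieves (2). Moreover, there is a constant $\Gamma$ such that for every $r\ge0$, from the end of stage $r+1$ on,
$$\max_i\big(f(x_i(k))-f^*\big)\le\Gamma\prod_{l=1}^r\Big(\frac{C_1}{\ln W_l}\Big)^{2/m}. \tag{7}$$
In general $\Gamma$ depends on the problem. On $\mathcal P$ one can take $\Gamma=4n\sqrt m\,C_g$.

*Proof:* If $(R/2)B$ meets $X^*$, then it meets every $Z_r\supset X_R^*$, and no restart occurs. So there are finitely many restarts, and none for a problem in $\mathcal P$.

Consider the stages after the last restart. The parameter $\Delta$ is at least halved in each, and $\eta_r\to0$. The point in (6) is within $2R\eta$ of $z$, and $f$ is Lipschitz. Therefore
$$\max_{z\in Z_r}f(z)\to f_X^*. \tag{8}$$
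Each $Z_r$ meets $(R/2)B$. By (8) and compactness, $f$ attains $f_X^*$ at an interior point of $X$. Convexity gives $f_X^*=f^*$ and $X_R^*\subset X^*$.

By (8), the bounded sequence $v_r$ has a cluster point $x^*\in X_R^*$. Since $x^*$ lies in every $Z_r$, the projections do not increase $\|v_r-x^*\|$. Thus $v_r\to x^*$. As $\|y_r-v_r\|\le2R\eta_r$, we obtain (2).

By (6), $f(y_r)-f^*$ is at most the value of $\Delta$ after the update of stage $r$. Without restarts, this value is the right side of (7) with $\Gamma=4n\sqrt m\,C_g$. With restarts, the finitely many earlier stages are absorbed into $\Gamma$. Finally, by the end of stage $r+1$ every agent holds some $y_l$ with $l\ge r$, and the product in (7) decreases with $r$. ∎

With $q=1$ an agent learns nothing about the other costs, so Theorem 4.1 settles Problem 1.

### B. Minimal Number of Transmissions

For Problem 2, we construct costs whose minimizer is found by descending a tree. Each branch is determined by all $n$ agents together.

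Fix a smooth function $\chi$ that equals $1$ on $\frac12B$ and has compact support in the interior of $B$. Choose $\gamma=\gamma(m)>0$ so small that, for all $\alpha\in[0,\gamma]^m$, we have $\|\alpha\|\le1/4$ and the Hessian of
$$p_\alpha(u)=\chi(u)\langle \alpha,u\rangle$$
has norm at most $1/2$. For an integer $M\ge2$, let
$$\Lambda=\frac\gamma M\{0,\dots,M-1\}^m,\qquad \omega=\frac{\gamma}{4nM}.$$

Consider a tree of depth $d$ in which each inner node $\nu$ has one child $\nu\sigma$ for every vector $\sigma$ that is a sum of $n$ elements of $\Lambda$. To a node of depth $|\nu|$ attach the ball $B_\nu=c_\nu+\omega^{|\nu|}B$, where
$$c_{\rm root}=0,\qquad c_{\nu\sigma}=c_\nu+\omega^{|\nu|}\sigma/n .$$
The centers of two siblings are at least four radii apart, so their balls are disjoint. These balls lie in the interior of $c_\nu+\frac12\omega^{|\nu|}B$.

An *input* of agent $i$ assigns a label $\alpha_{i,\nu}\in\Lambda$ to every inner node. Let $h(x)=\|x\|^2/2$ on $B$ and $h(x)=\|x\|-1/2$ elsewhere, and define
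$$f_i(x)=C_g\Big[h(x)-\sum_{\nu\text{ inner}}\omega^{2|\nu|}\,p_{\alpha_{i,\nu}}\Big(\frac{x-c_\nu}{\omega^{|\nu|}}\Big)\Big]. \tag{9}$$
The *path* of the $n$ inputs starts at the root and goes from $\nu$ to $\nu\sigma$ with $\sigma=\sum_i\alpha_{i,\nu}$.

*Lemma 4.2:* Every problem (9) belongs to $\mathcal P$. If its path ends at the leaf $\ell$, then $f(x)-f^*\ge C_g\omega^{2d}$ for all $x\notin B_\ell$.

*Proof:* The term of $\nu$ in (9) has nonzero Hessian only in the shell $\frac12\omega^{|\nu|}\le\|x-c_\nu\|\le\omega^{|\nu|}$. These shells are disjoint, so the Hessian of $f_i/C_g$ lies between $I/2$ and $3I/2$ in the interior of $B$. Near and outside the unit sphere, $f_i=C_gh$. Hence $f_i$ is convex. It grows like $C_g\|x\|$, so its subgradients have norm at most $C_g$.

Let $\nu\sigma$ follow $\nu$ on the path. On $B_{\nu\sigma}$, the terms of $\nu$ contribute $-\omega^{|\nu|}\langle\sigma,x-c_\nu\rangle$ to $f/C_g$. Also,
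$$\tfrac n2\|x-c_\nu\|^2-\omega^{|\nu|}\langle\sigma,x-c_\nu\rangle=\tfrac n2\|x-c_{\nu\sigma}\|^2+\text{const}.$$
By induction along the path, $f=\frac n2C_g\|x-c_\ell\|^2+\text{const}$ on $B_\ell$. So $c_\ell\in B$ is a minimizer, and the bound outside $B_\ell$ follows from convexity and $n\ge2$. ∎

*Theorem 4.3:* There is $C=C(m,n,C_g)$ such that, for every graph sequence and all integers $q\ge2$, $L\ge1$, $b\ge1$ and $k\ge2b$,
$$\ln\frac1{\varepsilon_q(k,b)}\le\Big[\Big(1+\frac1L\Big)^2\frac b{n-1}+L+4\Big]\Big[\frac2m\ln\ln\frac{qk}b+CL\Big]. \tag{10}$$

*Proof:* Fix an algorithm admitted in (3). Put
$$w=\lceil Lk/b\rceil,\qquad \mu=2^{-nL-1},\qquad H=\log_2(1/\mu)+n\log_2(wq^n).$$
Let $M$ be the least positive integer with $M^m>2nH/\mu$, and let
$$J=\Big\lceil\frac{b+\lceil k/w\rceil}{L(n-1)}\Big\rceil,\qquad d=(L+1)J+1.$$
We use the problems (9) with these $M$ and $d$. Split each time step into $n$ substeps, and record the symbols of agent $i$ in substep $i$.

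We maintain an initial part of the transcript, a node $\nu$, and a set $S_i$ of inputs for each agent, with the following properties.

- Every tuple in $S_1\times\dots\times S_n$ produces this part of the transcript and has a path through $\nu$.
- Distinct members of $S_i$ have distinct restrictions to the subtree rooted at $\nu$.

Let $\mu_i$ be the density of these restrictions among all labelings of the subtree. Initially the transcript is empty, $\nu$ is the root, and all $\mu_i=1$. We use two operations.

*Step 1: Waiting.* Consider the next $nw$ substeps, stopping at the end of step $k$. For each input in $S_i$, find the first of them in which agent $i$ would transmit if all other agents stayed silent, together with the symbols it would send.

Suppose that, for every agent, fewer than half of the inputs would transmit. Keep the remaining inputs and extend the transcript by silence over all these substeps. Each $\mu_i$ decreases by a factor of at most $2$.

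Otherwise, let $t$ be the first substep by which at least half of the inputs of some agent would have transmitted. This agent owns substep $t$, and we call it the speaker. At least a fraction $1/(2wq^n)$ of its inputs share one substep $t'\le t$ and one choice of symbols; keep those. For each other agent, keep the inputs that stay silent through $t$, which are more than half. Extend the transcript through $t'$. It gains at least one transmission. The speaker's density decreases by a factor of at most $2wq^n$, and every other density by a factor of at most $2$.

Once the transcript covers $k$ steps, waiting does nothing.

*Step 2: Descending.* Suppose that all $\mu_i\ge2^{-H}$ and that a chosen agent $j$ has $\mu_j\ge\mu$. We show that one can move to a child of $\nu$ so that agent $j$ has density at least $\mu_j/2$ and every other agent has density at least $1/2$.

For each $i\ne j$, keep the inputs with the most frequent label at $\nu$. In the product of the sets of labelings of the child subtrees, they have density at least $2^{-H}$. A set is contained in the product of its projections. Hence at most $H$ children have a projection of density below $1/2$. Call a child bad if this happens for some $i\ne j$. There are at most $nH$ bad children.

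For each label at $\nu$, consider the density in the same product of the inputs in $S_j$ with that label. These densities lie in $[0,1]$ and have mean $\mu_j$. So at least $\mu_jM^m/2>nH$ labels have density at least $\mu_j/2$. The other agents' labels are fixed, so different labels of agent $j$ lead to different children. Choose one of these labels that leads to a child that is not bad.

Keep the inputs of agent $j$ with that label and move to the child. For every agent, keep one input for each restriction to the new subtree. Projection does not decrease density, so the claimed bounds hold.

*Step 3: Combining the operations.* A *phase* consists of $n-1$ waits followed by a descent, whose chosen agent was not a speaker in these waits. A *block* consists of $L$ phases followed by one more descent, whose chosen agent differs from that of the preceding descent.

Suppose all densities are at least $1/4$ when a block begins. By induction, after $l\le L$ phases they are at least $2^{-2-nl}$. Indeed, just before the descent of phase $l$, the chosen agent has density at least $2^{-1-nl}\ge\mu$. Every agent has density at least $\mu(wq^n)^{-(n-1)}\ge2^{-H}$. So Step 2 applies and gives the stated bound.

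Before the additional descent, its chosen agent has density at least $1/2$, and all densities are at least $\mu/2\ge2^{-H}$. So Step 2 applies again, and the block ends with all densities at least $1/4$.

We may therefore perform $J$ blocks. They end at an inner node $\nu$ of depth $d-1$ and contain at least $b+\lceil k/w\rceil$ waits. The transcript then covers all $k$ steps. Otherwise fewer than $\lceil k/w\rceil$ waits were silent, and some problem in $\mathcal P$ would cause more than $b$ transmissions.

*Step 4: The error.* Since $\mu_2\ge1/4$ and $M^m>4$, two inputs in $S_2$ have different labels at $\nu$. Fix an input in $S_i$ for each $i\ne2$. The two resulting problems have the same transcript and the same $f_1$, hence the same estimate $x_1(k)$. Their paths end at different leaves, whose balls are disjoint. By Lemma 4.2, the error on one of them is at least $C_g\omega^{2d}$. Thus
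$$\ln\frac1{\varepsilon_q(k,b)}\le2d\ln\frac{4nM}\gamma+\ln\frac1{C_g}.$$
Since $k/w\le b/L$, the depth $d$ is at most the first bracket in (10). Also $H=O(L\ln(qk/b))$, so $\ln M\le\frac1m\ln\ln(qk/b)+O(L)$, with constants depending only on $m$ and $n$. This gives (10). ∎

Theorems 4.1 and 4.3 together answer Problem 2.

*Theorem 4.4:* Fix $m$, $n\ge2$, $q\ge2$, $C_g$, and a graph sequence in Setting J or W, with $\kappa$ as in Lemma 2.1. As $b\to\infty$ and $k/b\to\infty$,
$$\frac2{m\kappa}-o(1)\ \le\ \frac{\ln(1/\varepsilon_q(k,b))}{b\,\ln\ln(k/b)}\ \le\ \frac2{m(n-1)}+o(1). \tag{11}$$
In particular, if Assumptions 3 and 4 hold and $\mathcal G^*$ has a Hamiltonian path, the ratio tends to $2/(m(n-1))$.

*Proof:* For the upper bound, divide (10) by $b\ln\ln(k/b)$, take the limit with $L$ fixed, and then let $L\to\infty$.

For the lower bound, let $r+1=\lfloor b/\kappa\rfloor$ and $W_1=\dots=W_{r+1}=\lfloor\kappa k/(\tau b)\rfloor$. This value exceeds $W_0$ when $k/b$ is large. These stages take at most $k$ steps and $b$ pulses, and the agents stay silent afterwards. By (7),
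$$\ln\frac1{\varepsilon_q(k,b)}\ge\frac{2r}m\big(\ln\ln W_1-\ln C_1\big)-\ln\Gamma,$$
which gives the left side of (11). ∎

Finally, we consider the polynomial accuracy typical of subgradient methods, with no horizon fixed in advance.

*Theorem 4.5:* Let $\theta>0$ and consider Setting J or W.

(a) There is an algorithm with $q=2$ that achieves (2) and has error $o(k^{-\theta})$ on every problem satisfying Assumptions 1 and 2, uniformly on $\mathcal P$. Up to time $k$, its number of transmissions is at most
$$\Big(\frac{\theta m\kappa}2+o(1)\Big)\frac{\ln k}{\ln\ln k}.$$

(b) Suppose a deterministic algorithm has worst-case error $O(k^{-\theta})$ on $\mathcal P$. Then its worst-case number of transmissions up to time $k$ is at least
$$\Big(\frac{\theta m(n-1)}2-o(1)\Big)\frac{\ln k}{\ln\ln k}.$$
This holds even if $q$ grows polynomially with $k$.

*Proof:* (a) Take $W_r=W_0\lceil(r!)^\beta\rceil$ with $\beta=2/(m\theta)$. If step $k$ lies in stage $r+2$, then $\tau W_{r+1}\le k\le\tau(r+2)W_{r+2}$. Hence
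$$\ln k=\beta r\ln r+O(r).$$
It follows that $r\sim\ln k/(\beta\ln\ln k)$, and at most $\kappa(r+2)$ pulses have been sent. For $l\ge3$ we have $\ln\ln W_l=\ln l+\ln\ln l+O(1)$. By (7), the negative logarithm of the error is at least
$$\frac2m(r\ln r+r\ln\ln r)-O(r)=\theta\ln k+\frac2m\,r\ln\ln r-O(r).$$
So the error is $o(k^{-\theta})$. Theorem 4.1 gives (2).

(b) Suppose that for infinitely many $k$ the count is at most $b=\lfloor c\ln k/\ln\ln k\rfloor$, where $0<c<\theta m(n-1)/2$. For these $k$, (10) bounds the negative logarithm of the worst-case error by
$$\Big(1+\frac1L\Big)^2\Big(\frac{2c}{m(n-1)}+o(1)\Big)\ln k .$$
For large fixed $L$, the limiting coefficient is below $\theta$, a contradiction. ∎

*Remark 4.6:* The bounds in (11) involve neither $q$ nor $T_0$. When the base graph has a Hamiltonian path and its links recur, two symbols on a switching network therefore give the same leading term as any fixed alphabet on the complete graph. Also, the costs (9) are smooth and strongly convex in the unit ball, with condition number at most $3$. The lower bound does not rely on nonsmoothness.

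## V. EXAMPLE

Take five sensors and a parameter in $\mathbb R^3$, the sizes used in the example of [3]. Suppose the links recur within a known period and the base graph contains a known path through all five sensors. Then $\kappa=4$. By Theorem 4.5, the least worst-case number of transmissions for error $O(k^{-1/2})$ on $\mathcal P$ is
$$(3+o(1))\frac{\ln k}{\ln\ln k}.$$
The $o(1)$ term decays very slowly, so this is not a prediction for practical horizons.

For comparison, suppose each cost is known to be $\|x-z_i\|^2$ with $z_i\in[0,1]^3$. A stage of Lemma 2.1 can then carry a number of new binary digits of each $z_i$ proportional to $\ln W_r$. This gives error $\exp(-\Omega(b\ln(k/b)))$ for large $b$ and $k/b$. Waiting thus gains a factor $\ln(k/b)$ in the exponent for averaging, but only $\ln\ln(k/b)$ for general convex costs.

## VI. CONCLUSION

For convex costs with bounded subgradients on uniformly jointly connected undirected graphs, silence and one pulse suffice for convergence to an exact minimizer. For deterministic algorithms and fixed $m$ and $n$, we determined the order of the optimal error exponent as a function of time and transmissions. We also found its exact constant when links recur and the base graph has a Hamiltonian path. The exact constant for other graphs, and the corresponding lower bound for randomized algorithms, are not settled here.

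## APPENDIX A: PROOF OF LEMMA 2.1 IN SETTING J

All time intervals below consist of whole windows of Assumption 3.

*Alarms.* A slot consists of $n-1$ windows. An agent is alerted if it raises an alarm at the start of the slot or receives a pulse during it. Once alerted, it pulses once on each link, at the next activation of that link within the slot.

Suppose the alerted set is nonempty and proper when a window begins. Some link leaving the set is active in that window. No pulse has yet crossed this link in the slot, since its other end is not alerted. So the set grows during the window. At the end of the slot, all agents therefore know whether an alarm was raised. This costs at most $n(n-1)$ pulses, and none if there was no alarm.

*Publishing.* Suppose each agent holds a value in a known set of size $V$. Over $V$ slots, let each agent raise an alarm in the slot of its value. All agents learn the set of values that occur, at a cost of at most $n^2(n-1)$ pulses. We first publish the words of the stage in this way, using $W_r$ slots. Agents with the same word form a class.

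*Counting.* It remains to find the class sizes, for which we use cut tests as in [18]. Reserve one window for each union $Y$ of classes. In that window, the members of $Y$ pulse on every active link. Agent $i$ records $e_i(Y)$, the number of pulses it sent minus the number it received.

Each agent then publishes its class index together with all its records, and the classes are refined accordingly. The number of possible published values is bounded in terms of $n$ and $T$. Repeat this pass until no class splits, which takes at most $n$ passes.

In the last pass, all members of a class $s$ have the same records $e_s(Y)$, and these are known to everyone. The class sizes $n_s$ satisfy
$$\sum_sn_s=n,\qquad\sum_sn_se_s(Y)=0\quad\text{for all }Y. \tag{12}$$
Let $(n'_s)$ be any real solution of (12), and put $\lambda_i=n'_s/n_s$ for $i$ in class $s$. Let $Y$ be the set on which $\lambda$ is largest. Then
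$$0=\sum_i\lambda_ie_i(Y)=\sum_{i\to j}(\lambda_i-\lambda_j),$$
where the last sum runs over the pulses in the window of $Y$. Every term is nonnegative. If $Y$ were proper, Assumption 3 would give a pulse leaving $Y$, whose term is positive. So $\lambda$ is constant, and the first equation of (12) makes it equal to $1$.

Thus (12) determines the class sizes, and hence the multiset of words. The time and pulses used for counting are bounded in terms of $n$ and $T$. Padding the stage with silence to length $\tau W_r$, for a suitable multiple $\tau$ of $T$, completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 3.1

*Decoding.* Since $\|a\|\le1$ and $N\ge n$, each coordinate of $\sum_i\lfloor Na_i\rfloor$ lies in $[-2N,N]$. It is therefore determined by its residue modulo $4N$. So the words determine
$$\hat a=\frac1N\sum_i\lfloor Na_i\rfloor,\qquad\|\hat a-a\|\le\eta .$$
Let $\hat K_i$ be the sum of $(\eta/2)B'$ and the member of the net chosen by agent $i$. Then $K_i\subset\hat K_i\subset K_i+\eta B'$. Since $o+B'\subset K_i$,
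$$(1-\eta)\hat K_i+\eta o\subset(1-\eta)K_i+\eta(o+B')\subset K_i. \tag{13}$$

Define $\psi_i(u)=\min\{t:(u,t)\in\hat K_i\}$, with value $+\infty$ if there is no such $t$. Put
$$\Psi(u)=\langle\hat a,u\rangle+\sum_i\psi_i(u),\qquad U=\{u\in\rho B:\ c+Pu\in X\}.$$
The function $\Psi$ is convex and lower semicontinuous. The set $U$ is compact and convex, and it contains $B$.

*Comparing $\Psi$ with $G$.* If $u\in U$ and $G(u)\le1$, then (5) gives $\varphi_i(u)\le\rho+1$. Hence $(u,\varphi_i(u))\in\hat K_i$ for all $i$, and
$$\Psi(u)\le G(u)+\rho\eta. \tag{14}$$
If $u\in U$ and $\Psi(u)<\infty$, then (13) gives $\varphi_i((1-\eta)u)\le(1-\eta)\psi_i(u)+3\eta$. Summing over $i$ and using $3n+\rho=A-1$,
$$G((1-\eta)u)\le(1-\eta)\Psi(u)+(A-1)\eta. \tag{15}$$

Let $G^*=(f_X^*-f(c))/\Delta$, and let $u^*$ be any point with $c+Pu^*\in X_R^*$. By (4),
$$u^*\in U,\qquad G(u^*)=G^*=\min_UG\in[-1,0],\qquad G\le G^*+1\ \text{ on }B.$$
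Let $\Psi^*=\min_U\Psi$. Applying (14) at $u^*$ gives $\Psi^*\le G^*+\rho\eta$. Applying (15) at a minimizer of $\Psi$ gives $(1-\eta)(G^*-\Psi^*)\le A\eta$. As $\eta\le1/2$,
$$G^*-2A\eta\le\Psi^*\le G^*+A\eta. \tag{16}$$

*The set $Z$.* Define
$$D=\{u\in U:\ \Psi(u)\le\Psi^*+3A\eta\},\qquad Z=c+PD.$$
By (14) and (16), $D$ contains every $u\in U$ with $G(u)\le G^*+\eta$. By convexity of $G$, it follows that
$$u^*\in D,\qquad(1-\eta)u^*+\eta B\subset D. \tag{17}$$
Thus $X_R^*\subset Z\subset X$, and $D$ has nonempty interior. For $u\in D$, (15) and (16) give
$$G((1-\eta)u)\le(1-\eta)(G^*+4A\eta)+(A-1)\eta\le G^*+5A\eta. \tag{18}$$
This is (6).

*The new frame.* Let $D'=(1-\eta)D\subset U$. By John's theorem [16], the ellipsoid $u_0+QB$ of maximal volume in $D'$ satisfies
$$u_0+QB\subset D'\subset u_0+mQB,$$
where we take $Q$ symmetric positive definite. Put $c'=c+Pu_0$ and $P'=PQ$. The first two conditions in (4) follow from $D'\subset U$ and (18).

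For the third, (17) shows that $u_1=(1-\eta)u^*$ and $u_2=(1-\eta)^2u^*$ both lie in $D'$. Therefore
$$u^*=u_1+\frac{u_1-u_2}{1-\eta}\in u_0+mQB+4mQB=u_0+\rho QB.$$
This holds for every $u^*$, so $X_R^*\subset c'+\rho P'B$. ∎
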